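# Variational Inequalities for Hemicontinuous Maps with Few Sign Changes

Claude

*Autonomous unpublished manuscript*

**Abstract—**A map $T$ is quasi-monotone when no function $t\mapsto\langle T(x+td),d\rangle$ takes the signs $+,-$ in this order. We determine which longer sign patterns can be forbidden instead without losing the existence theorems for hemicontinuous maps. Let $K\subset\mathbb R^n$ be compact and convex, $n\ge2$. If $T$ is given only on $K$ and $K$ is not a polytope, no weaker condition of this kind makes the variational inequality solvable. If $T$ is given on an open convex set containing $K$, it suffices to forbid $+-+$, and this is optimal whenever $K$ is not a polytope. For zeros under the strict acute angle condition, it suffices to forbid $-+-+$, and this is optimal on the ball. Thus Brouwer's theorem holds for self-maps of the ball that are continuous only along segments, if the displacement changes sign at most twice along each line. It fails with three changes. In $\ell^2$, without compactness, quasimonotonicity is optimal in all three problems.

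**Keywords—**Quasi-monotone map, Hemicontinuity, Sign changes, Variational inequality problem, KKM-Fan theorem, Brouwer's theorem.

## 1. INTRODUCTION AND PRELIMINARIES

Throughout, $X$ is a real Banach space with dual $X^*$, and $K\subset X$ is nonempty, bounded, closed and convex. For a map $T$ into $X^*$ whose domain contains $K$, we study the problem

(VIP) find $y\in K$ such that $\langle T(y),x-y\rangle\ge0$ for all $x\in K$.

In finite dimension, (VIP) is solvable for continuous $T$ by the theorem of Hartman and Stampacchia [1]. Continuity along segments is enough if $T$ is also quasi-monotone in the sense of [2]. Hadjisavvas and Schaible [3] proved this in reflexive spaces for sets with inner points, and Aussel and Hadjisavvas [4] proved it for all weakly compact convex sets.

Kang and Lee [5] looked for a weaker condition on segments that would do the same work, and introduced $M$-$\eta$-quasi-monotone maps. By their Proposition 2.3, however, a hemicontinuous $M$-quasi-monotone map is already quasi-monotone. This leaves the question of how far quasimonotonicity can really be relaxed when only hemicontinuity is available. Existence theorems for discontinuous maps such as [6,7] do not answer it, because their hypotheses concern full neighborhoods of points rather than lines.

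In this paper, we answer the question for all conditions that forbid patterns of signs along lines.

**Definition 1.1.** Let $D\subset X$ be convex and $T:D\to X^*$.

(i) $T$ is *hemicontinuous* if its restriction to each segment is weak\* continuous.

(ii) The functions $t\mapsto\langle T(x+td),d\rangle$ are the *traces* of $T$.

(iii) A *word* is a finite alternating sequence $\sigma_1\cdots\sigma_m$ of signs. $T$ *shows* this word if there are $x,d$ and $t_1<\dots<t_m$ with $x+t_id\in D$ and $\sigma_i\langle T(x+t_id),d\rangle>0$ for all $i$. Otherwise, $T$ *avoids* it.

**Remark 1.1.** $T$ is quasi-monotone exactly when it avoids $+-$. Replacing $d$ by $-d$ interchanges $+-+$ and $-+-$, and preserves each word of even length. So $T$ avoids $+-+$ exactly when each trace changes sign at most once. A map that avoids a word also avoids all longer words.

**Example 1.1.** Quasi-monotone maps and their negatives avoid $+-+$. A quadratic map $T(x)=b+Ax+B(x,x)$ avoids both words of length four. If $\langle B(d,d),d\rangle=0$ for all $d$, as for the stationary Navier-Stokes operator, then its traces are affine and it avoids $+-+$. These properties survive multiplication by a positive function that is continuous only along segments.

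We consider three problems for a hemicontinuous map.

- **(P1)** Solve (VIP), where the domain of $T$ is $K$.
- **(P2)** Solve (VIP), where the domain of $T$ is an open convex set containing $K$.
- **(P3)** Find a zero of $T:K\to X^*$, given a point $c\in\operatorname{int}K$ with
$$\langle T(x),x-c\rangle>0\quad\text{for all }x\in\partial K.\tag{1.1}$$

Among sign conditions that generalize quasimonotonicity, each problem has a weakest one that guarantees a solution for all $K$. It consists in avoiding the following word (Theorem 3.4).

| | (P1) | (P2) | (P3) |
|---|---|---|---|
| $\mathbb R^n$, $n\ge2$ | $+-$ | $+-+$ | $-+-+$ |
| $\ell^2$ | $+-$ | $+-$ | $+-$ |

The finite-dimensional results for (P2) and (P3) have versions in separable spaces under measurability and compactness assumptions (Theorems 2.4 and 2.6).

That monotonicity improves hemicontinuity goes back to Kato [8]. In place of monotonicity we use the category argument of Banach and Pettis [9]. Our first counterexample rests on the fact that convex functions can be discontinuous on nonpolyhedral sets [10], and our last one adapts Kakutani's use of the shift [11].

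**Definition 1.2.** $T$ is *weak\* Borel* if $x\mapsto\langle T(x),v\rangle$ is Borel for each $v\in X$.

By a theorem of Lebesgue, separately continuous functions of finitely many real variables are Borel (see [12]). Hence a hemicontinuous map on an open subset of $\mathbb R^n$ is automatically weak\* Borel.

## 2. EXISTENCE OF SOLUTIONS FOR MAPS WITH FEW SIGN CHANGES

Until Theorem 2.3, $X$ is separable, $U\subset X$ is open and convex, and $T:U\to X^*$ is hemicontinuous and weak\* Borel.

Given nonzero numbers $t_1,\dots,t_m$ and arbitrary signs $\sigma_1,\dots,\sigma_m$, put
$$A(x)=\{d\in X:\ x+t_id\in U\text{ and }\sigma_i\langle T(x+t_id),d\rangle>0\text{ for all }i\}.$$
When $d$ moves along a line, so does each $x+t_id$. Therefore,
$$d\in A(x),\ v\in X\quad\Longrightarrow\quad d+sv\in A(x)\text{ for small }|s|.\tag{2.1}$$
In particular, if $d\in A(x)$, $T(x)\ne0$ and $\langle T(x),d\rangle=0$, then $T(x)$ takes both signs on $A(x)$. We call this *tilting the line about $x$*.

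The first proposition lets us move the line away from its base point as well.

**Proposition 2.1.** *Let $p\in U$ and $d_0\in A(p)$. Every neighborhood of $d_0$ contains an open ball $B$ such that $A(x)\cap B$ is dense in $B$ for all $x$ near $p$.*

**Proof.** Let $V$ be an open neighborhood of $d_0$, so small that $p+t_iV\subset U$ for all $i$. Put
$$A_k=\{d\in V:\ \sigma_i\langle T(p+t_id),d\rangle\ge1/k\text{ and }\|T(p+t_id)\|\le k\text{ for all }i\}.$$
Since $X$ is separable, $\|T(x)\|$ is Borel in $x$ and $\langle T(x),d\rangle$ is Borel in $(x,d)$. So each $A_k$ is Borel.

The union of the $A_k$ is $A(p)\cap V$. By (2.1), countably many dilates of this set about $d_0$ cover $X$. Hence some $A_k$ is not meager, and it is residual in an open ball $B(d^*,2r)\subset V$. Let $B=B(d^*,r)$.

Take $x$ so close to $p$ that the vectors $u_i=(x-p)/t_i$ have norm less than $\min\{r,k^{-2}\}$. The set of $d\in B$ with $d+u_i\in A_k$ for all $i$ is residual in $B$. For such $d$ we have $x+t_id=p+t_i(d+u_i)$, and so
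$$\sigma_i\langle T(x+t_id),d\rangle\ge 1/k-k\|u_i\|>0.\qquad\blacksquare$$

**Proposition 2.2.** *Let $p\in U$ and $\langle T(p),d_0\rangle>0$. Suppose that either*

(a) *$T$ avoids $+-+$, or*

(b) *$T$ avoids $-+-+$, and there is $t_0>0$ with $p-t_0d_0\in U$ and $\langle T(p-t_0d_0),d_0\rangle<0$.*

*Then $\langle T(x),d\rangle>0$ for all $(x,d)$ near $(p,d_0)$ with $T(x)\neq0$.*

**Proof.** Call $d$ *admissible* if it satisfies the hypotheses on $d_0$, with the same $p$ and $t_0$. Call an open ball *good* if $T(x)$ is nonnegative on it for all $x$ near $p$.

We claim that every neighborhood of an admissible $d$ contains a good ball. Choose a small $\tau>0$ with $\langle T(p\pm\tau d),d\rangle>0$. In case (a), apply Proposition 2.1 to the numbers $-\tau,\tau$ and the signs $+,+$. In case (b), take $\tau<t_0$ and use $-t_0,-\tau,\tau$ with the signs $-,+,+$. If $d'\in A(x)$ and $\langle T(x),d'\rangle<0$, then $T$ shows the forbidden word. So, for $x$ near $p$, the functional $T(x)$ is nonnegative on a dense subset of $B$, and hence on $B$. This proves the claim.

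Now let $B_1=B(d_1,r_1)$ be a good ball. By hemicontinuity, $d_0+s(d_0-d_1)$ is admissible for some $s>0$. By the claim, some point $d_2$ within $sr_1/2$ of it lies in a good ball. The ball $(d_2+sB_1)/(1+s)$ is then good and contains $d_0$. Finally, a nonzero functional that is nonnegative on an open ball is positive there. $\blacksquare$

**Remark 2.1.** If $X=\mathbb R^n$ and $T$ avoids $+-+$, then $T/\|T\|$ is continuous on $\{T\ne0\}$. Indeed, each of its cluster values at $p$ is a unit vector that is nonnegative on the half-space $\{d:\langle T(p),d\rangle>0\}$. With two sign changes this fails, by Theorem 3.1(b) and [1].

We use the KKM-Fan theorem in the following form.

**Theorem 2.3.** (See [13].) *Let $Z\subset X$ be nonempty, and let $F(z)$, $z\in Z$, be compact subsets of $X$. If $\operatorname{co}N\subset\bigcup_{z\in N}F(z)$ for every finite $N\subset Z$, then the sets $F(z)$ have a common point.*

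The sets
$$F(z)=\{y\in K:\langle T(y),z-y\rangle\ge0\},\qquad z\in K,$$
always satisfy the covering hypothesis. Indeed, a convex combination $y=\sum\alpha_iz_i$ satisfies $\sum\alpha_i\langle T(y),z_i-y\rangle=0$.

**Theorem 2.4.** *Let $X$ be separable, $U$ open and convex, and $K\subset U$ norm compact. Let $T:U\to X^*$ be hemicontinuous and avoid $+-+$. If $\dim X=\infty$, assume also that $T$ is weak\* Borel. Then (VIP) is solvable.*

**Proof.** A zero of $T$ in $K$ is a solution. If there is none, Proposition 2.2(a) with $d_0=p-z$ shows that $K\setminus F(z)$ is open in $K$. Theorem 2.3 then gives a solution. $\blacksquare$

**Theorem 2.5.** *Let $K\subset\mathbb R^n$ have interior points. Let $T:K\to\mathbb R^n$ be hemicontinuous and avoid $+-+$. If the restriction of $T$ to $\partial K$ is continuous, then (VIP) is solvable. This last assumption is automatic when $K$ is a polygon in $\mathbb R^2$.*

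**Proof.** We may assume that $T$ has no zero. It suffices to show that $F(z)$ is closed for $z\in\operatorname{int}K$, since a common point of these sets solves (VIP).

Let $\langle T(p),p-z\rangle>0$. If $p$ is an interior point, this inequality persists near $p$ by Proposition 2.2(a).

Let $p\in\partial K$, and choose $\theta\in(0,1)$ with $\langle T(z+\theta(p-z)),p-z\rangle>0$. For $y\in K$ near $p$, let $b(y)$ be the boundary point on the ray from $z$ through $y$. Then $b(y)\to p$ as $y\to p$. By Proposition 2.2(a) and continuity on $\partial K$,
$$\langle T(z+\theta(y-z)),y-z\rangle>0\quad\text{and}\quad\langle T(b(y)),y-z\rangle>0$$
for $y$ near $p$. If $y\ne b(y)$, then $y$ lies between two interior points at which the trace is positive. The inequality $\langle T(y),y-z\rangle\le0$ would produce $+-+$, after tilting about $y$ if necessary. So $y\notin F(z)$ in either case. $\blacksquare$

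We turn to (P3).

**Theorem 2.6.** *Let $T:K\to X^*$ be hemicontinuous, avoid $-+-+$, and satisfy (1.1) for some $c\in\operatorname{int}K$. Suppose that either*

(a) *$X$ is finite-dimensional, or*

(b) *$X$ is separable and reflexive, $T$ is bounded and weak\* Borel, and $T$ satisfies Browder's condition (S) [14]: if $x_n\rightharpoonup x$ in $K$ and $\langle T(x_n),x_n-x\rangle\to0$, then $x_n\to x$.*

*Then $T$ has a zero.*

**Proof.** Let $c=0$, and suppose that $T$ has no zero. We apply Proposition 2.2 on $U=\operatorname{int}K$. By (1.1) and hemicontinuity, the trace on every oriented chord through $0$ is negative near the initial point and positive near the terminal point.

*Step 1. If $p\in\partial K$, then $\langle T(x),x\rangle>0$ for all $x\in K$ near $p$.*

Choose $\theta\in(0,1)$ with $\langle T(\theta p),p\rangle>0$. The chord in direction $p$ has an interior point with negative trace behind $\theta p$. So Proposition 2.2(b) gives $\langle T(\theta x),x\rangle>0$ for $x$ near $p$.

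For $x\in\partial K$ there is nothing to prove. For interior $x$, consider the chord through $0$ in direction $x$. Its trace is negative near the initial point, positive at $\theta x$, and positive at an interior point beyond $x$. If $\langle T(x),x\rangle\le0$, we obtain $-+-+$, after tilting about $x$ if necessary.

*Step 2. If $p\in\operatorname{int}K$, there is an open ball on which $T(x)$ is positive for all $x$ near $p$.*

Take a chord through $0$ and $p$, with direction $d_0$. Its trace is negative at an interior point behind $p$ and positive at an interior point ahead of $p$. After tilting about $p$, we may assume that $\langle T(p),d_0\rangle\ne0$. Replacing $d_0$ by $-d_0$ preserves this description, so we may assume that $\langle T(p),d_0\rangle>0$. Now Proposition 2.2(b) applies.

*Step 3. Case (a).*

By Steps 1 and 2, $K$ is covered by relatively open sets, each carrying a continuous vector field $v$ with $\langle T(x),v(x)\rangle>0$. Around boundary points we take $v(x)=x$. Around interior points we take $v$ constant, on neighborhoods that miss $\partial K$.

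A partition of unity gives a continuous $v:K\to X$ with $\langle T(x),v(x)\rangle>0$ on $K$ and $v(x)=x$ on $\partial K$. In particular, $v$ has no zero. Composing $v$ with the radial projection onto $\partial K$ gives a retraction of $K$ onto $\partial K$, contrary to Brouwer's theorem.

*Step 4. Case (b).*

Let $E_1\subset E_2\subset\cdots$ be finite-dimensional subspaces with dense union. Case (a) applies to $x\mapsto T(x)|_{E_n}$ on $K\cap E_n$. It gives $x_n\in K\cap E_n$ such that $T(x_n)$ vanishes on $E_n$. Along a subsequence, $x_n\rightharpoonup p\in K$, and
$$|\langle T(x_n),x_n-p\rangle|\le\sup_K\|T\|\,\operatorname{dist}(p,E_n)\to0.$$
Thus $x_n\to p$. If $p\in\partial K$, the equality $\langle T(x_n),x_n\rangle=0$ contradicts Step 1. If $p$ is an interior point, the ball in Step 2 meets $E_n$ for large $n$, which is again a contradiction. $\blacksquare$

We obtain the following form of the theorems of Brouwer and Schauder.

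**Corollary 2.7.** *Let $K$ be the closed unit ball of a separable Hilbert space. Let $f:K\to K$ be hemicontinuous, and let $I-f$ avoid $-+-+$. If the dimension is finite, or if $f$ is Borel with relatively compact range, then $f$ has a fixed point.*

**Proof.** Otherwise, $T=I-f$ has no zero and satisfies (1.1) with $c=0$. If the range of $f$ is relatively compact, then $x_n\rightharpoonup x$ implies $\langle f(x_n),x_n-x\rangle\to0$, so $T$ satisfies (S). In both cases Theorem 2.6 gives a contradiction. $\blacksquare$

**Remark 2.2.** Measurability cannot be dropped from Theorem 2.4. Consider the compact set $K=\{x\in\ell^2:x\ge0,\ \sum nx_n\le1\}$. Extend $\sum nx_n$ from the span of $K$ to a linear functional $\sigma$ on $\ell^2$. Put $\lambda_0(x)=1-\sigma(x)$, $\lambda_n(x)=nx_n$ for $n\ge1$, and
$$T(x)=-\sum_{n\ge1}n2^{-n}\lambda_{n-1}(x)e_n.$$
This map is affine, so it is hemicontinuous and avoids $+-+$. At a solution $y$, the probability vector $(\lambda_n(y))_{n\ge0}$ would be supported on the indices $n\ge1$ that maximize $2^{-n}\lambda_{n-1}(y)$. The least index in the support cannot have this property.

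## 3. OPTIMALITY OF THE SIGN CONDITIONS

**Theorem 3.1.** *Let $K\subset\mathbb R^n$ be a compact convex set that is not a polytope.*

(a) *There is a hemicontinuous $T:K\to\mathbb R^n$ with nonincreasing traces for which (VIP) has no solution.*

(b) *There is a hemicontinuous $T:\mathbb R^n\to\mathbb R^n$ that avoids both words of length four and for which (VIP) on $K$ has no solution.*

**Proof.** By a theorem of Klee [15], a compact convex subset of $\mathbb R^n$ is a polytope if all its planar projections are polytopes. So there is an affine $\pi:\mathbb R^n\to\mathbb R^2$, with linear part $L$, such that $\pi(K)$ is not a polytope. Passing from a planar map $T'$ to $L^*T'\circ\pi$ preserves all the required properties. We may therefore assume that $n=2$.

The extreme points of $K$ accumulate, from at least one side, at some boundary point. Choose affine coordinates $(x,y)$ in which this point is $0$, the corresponding one-sided tangent is the positive $x$-axis, and $K\subset\{y\ge0\}$. Let $a>0$ be the maximum of $x$ on $K$, and put
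$$g(x)=\min\{y:(x,y)\in K\},\qquad0\le x\le a.$$
Then $g$ is continuous and convex, $g(0)=g'(0)=0$, and $g(x)>0$ for $x>0$. Hence $x\mapsto x/g(x)$ is a decreasing homeomorphism of $(0,a]$ onto $[u_0,\infty)$, where $u_0=a/g(a)$.

(a) For $0<x\le a$, write
$$y=g(x),\qquad u=x/y,\qquad y'=g(x/2),\qquad u'=x/(2y')>u.$$
Choose a positive, continuous, nondecreasing function $M$ on $\mathbb R$ with
$$y'(u'-u)M(u)>y+\frac{x}{4y}\qquad(0<x\le a).\tag{3.1}$$
This is possible because the required lower bound is a continuous function of $u\in[u_0,\infty)$. With $s_+=\max\{s,0\}$, put
$$\psi(u)=(u_+/u_0)^2\exp\int_0^uM(s)\,ds.$$
The function $\psi$ is convex and $C^1$. It satisfies $\psi'=(2/u+M)\psi$ for $u>0$, and $\psi\ge1$ on $[u_0,\infty)$.

On the half-plane $y>0$, the function $y\psi(x/y)$ is convex and nonnegative, so $x+(y\psi(x/y))^2$ is convex. Its gradient is
$$S(x,y)=(1,0)+2y\psi(u)\,\bigl(\psi'(u),\ \psi(u)-u\psi'(u)\bigr),\qquad u=x/y.$$
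Points of $K$ with $y=0$ have $x\le0$, and there we put $S=(1,0)$.

The map $S$ is continuous on $K\setminus\{0\}$, and $S-(1,0)$ is positively homogeneous of degree one. So $S$ is hemicontinuous on $K$. Its traces are nondecreasing by convexity.

Let $T=-S$. We show that no $z=(x,y)\in K$ maximizes $\langle S(z),\cdot\rangle$ on $K$.

- If $x\le0$, then $S(z)=(1,0)$, and $a>0$.
- If $x>0$ and $y>g(x)$, the second component of $S(z)$ is negative. So $(x,g(x))$ gives a larger value.
- If $x>0$ and $y=g(x)$, take $z'=(x/2,y')$. By (3.1),
$$\begin{aligned}\langle S(z),z'-z\rangle&=-\frac x2+2y\psi(u)\bigl[y'(u'-u)\psi'(u)+(y'-y)\psi(u)\bigr]\\&\ge-\frac x2+2y\psi(u)^2\bigl[y'(u'-u)M(u)-y\bigr]>0.\end{aligned}$$

(b) Write $S=(S_1,S_2)$. On $y>0$ we have $S_1\ge1$ and $\mu:=-S_2/S_1\ge0$. The function $\mu$ is continuous, vanishes for $x\le0$, and tends to $0$ along each ray to the origin.

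Let $\hat g$ be $0$ on $(-\infty,0]$, equal to $g$ on $[0,a/2]$, and continued beyond $a/2$ by a supporting line of $g$. Then $\hat g$ is convex, positive on $(0,\infty)$, and at most $g$ on $[0,a]$. With the convention $y/0=+\infty$, define $T=(-1,m)$, where
$$m(x,y)=\min\Bigl\{\mu(x,y),\ \frac{y}{(\hat g(x)-y)_+}\Bigr\}\quad(y>0),\qquad m(x,y)=0\quad(y\le0).$$
The function $m$ is continuous away from the origin and continuous along each line through it. So $T$ is hemicontinuous. On $K$ it is a positive multiple of $-S$, so (VIP) has no solution.

Horizontal lines have constant traces. Any other line has a direction $d=(\gamma,1)$, and its trace is $m-\gamma$. If $\gamma<0$, this is positive. If $\gamma\ge0$, it is positive exactly where
$$y>\frac{\gamma}{1+\gamma}\,\hat g(x)\quad\text{and}\quad\langle S(x,y),d\rangle<0.$$
The first inequality defines a convex subset of $\{y>0\}$, and $S$ is monotone on that half-plane. So the trace is positive on an interval and nowhere else. This excludes both words of length four. $\blacksquare$

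By Theorems 2.5 and 3.1(a), a planar convex body $K$ is a polygon if and only if (VIP) is solvable for every hemicontinuous map on $K$ that avoids $+-+$.

**Theorem 3.2.** *Let $K$ be a closed Euclidean ball in $\mathbb R^n$, $n\ge2$, with center $c$. There is a hemicontinuous $T:K\to\mathbb R^n$ that satisfies (1.1), avoids $+-+-$, and has no zero. It can be taken of the form $I-f$ with $f:K\to K$.*

**Proof.** Write $z=(x,y,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$. We may assume that $K$ has radius $1$ and center $c=(0,1,0)$. Then $y>0$ on $K\setminus\{0\}$, and
$$Q(z)=(-y^2,\ 2x^2-y,\ 0)$$
has no zero there.

We first check that $Q(q)$ is not a negative multiple of $q-c$ at any $q\in\partial K\setminus\{0\}$. Otherwise, $q=(x,y,0)$ with $x>0$, $x^2=y(2-y)$ and
$$\frac{3-2y}{y}=\frac{1-y}{x}.$$
But $x\ge y$ exactly when $y\le1$, and $y<2$. Hence $(1-y)/x\le(1-y)/y<(3-2y)/y$, a contradiction.

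Put $v(z)=Q(z)/\|Q(z)\|+z-c$ on $K\setminus\{0\}$. By what we just proved, $\langle Q(q),v(q)\rangle$ and $\langle q-c,v(q)\rangle$ are positive for $q\in\partial K\setminus\{0\}$. For each such $q$, let
$$\ell_q(z)=\langle q-c,z-q\rangle+\delta_q,\qquad C_q=\{z\in K:\ell_q(z)\ge0\}.$$
Here $\delta_q\in(0,1)$ is so small that the cap $C_q$ lies within $\|q\|/2$ of $q$ and
$$\langle Q(z),v(z)\rangle>0,\qquad\langle q-c,v(z)\rangle>0\qquad(z\in C_q).\tag{3.2}$$

For each $k\ge0$, cover the compact set $\{q\in\partial K:2^{-k}\le\|q\|\le2^{1-k}\}$ by finitely many sets $\{\ell_q>\delta_q/2\}$ with $q$ in that compact set. Denote all the selected objects by $q_j,\ell_j,\delta_j,C_j$. The caps $C_j$ are locally finite in $K\setminus\{0\}$, and none contains $0$. A segment in $K$ meets a cap only if one of its endpoints does. Hence each segment meets only finitely many caps.

Choose $a_j>0$ with $a_j(\delta_j/2)^3(1-\delta_j)>\max_K\|Q\|$, and put
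$$G(z)=Q(z)+\sum_ja_j\,\ell_j(z)_+^3\,(q_j-c).$$
Define $T(z)=G(z)/y$ for $z\ne0$, and $T(0)=(0,-1,0)$.

*Hemicontinuity.* $T$ is continuous away from $0$. On a segment from $0$ we have $G=Q$ near $0$, and
$$Q(sz)/(sy)=(-sy,\ 2sx^2/y-1,\ 0)\to T(0)\qquad(s\downarrow0).$$

*No zeros.* Outside the caps, $G=Q$. In a cap, $\langle G,v\rangle>0$ by (3.2).

*Condition (1.1).* It holds at $0$. On $C_j$ we have $\langle q_j-c,z-c\rangle\ge1-\delta_j>0$. So it holds on the rest of $\partial K$ by the choice of the $a_j$.

*Signs.* On each segment, the trace of $G$ is a polynomial of degree at most two plus finitely many terms $a_j\beta(\alpha+\beta t)_+^3$. Its derivative is therefore convex. The signs $+,-,+,-$ would force the signs $-,+,-$ on this derivative, which is impossible. So $G$ avoids $+-+-$. The same holds for $T$, because a strict sign at $0$ persists at nearby points of the segment.

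Finally, let $N=T/\|T\|$ and $b(z)=\langle N(z),z-c\rangle$, and put
$$f(z)=z-\Bigl(b(z)+\sqrt{b(z)^2+1-\|z-c\|^2}\Bigr)N(z).$$
Then $f$ is hemicontinuous and maps $K$ into $\partial K$. The coefficient of $N$ is positive in the interior, and on $\partial K$ by (1.1). So $I-f$ is a positive multiple of $T$. $\blacksquare$

**Theorem 3.3.** *On $\ell^2$ there is a continuous quadratic map $T$ with affine traces that has no zero and satisfies $\langle T(x),x\rangle\ge\|x\|^2-\|x\|$. In particular, (VIP) has no solution on the closed ball of radius $2$ about $0$.*

**Proof.** Write $x=(t,v)\in\mathbb R\times\ell^2$, and let $R$ be the right shift. Define
$$T(t,v)=\bigl(t-1+\langle w,v\rangle,\ v-tw\bigr),\qquad w=2Rv+t(e_1-e_2).$$
The quadratic part of $T$ is orthogonal to its argument. So the traces are affine, and $\langle T(x),x\rangle=\|x\|^2-t$.

Suppose that $T(t,v)=0$. Then $\|v\|^2=t-t^2$, and $0<t\le1$ because $T(0)\ne0$. The equation $v=tw$ gives
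$$v_1=t^2,\qquad v_k=(2t)^{k-2}(2t-1)t^2\quad(k\ge2).$$
Since $v\in\ell^2$, we have $t\le1/2$. But then
$$\|v\|^2=\frac{2t^4}{1+2t}\le\frac t4<t-t^2,$$
a contradiction.

Under (1.1), every solution of (VIP) is an interior point, and hence a zero. This proves the last assertion. $\blacksquare$

We can now prove the classification. The words avoided by all quasi-monotone maps are $+-$ and the words of length at least three. For a set $\mathcal W$ of such words, say that $\mathcal W$ *suffices* for one of (P1)–(P3) if that problem is solvable for every $K$ and every hemicontinuous $T$ that avoids all words in $\mathcal W$.

**Theorem 3.4.** *Let $X=\mathbb R^n$ with $n\ge2$.*

(i) *$\mathcal W$ suffices for (P1) if and only if it contains $+-$.*

(ii) *$\mathcal W$ suffices for (P2) if and only if it contains a word of length at most three.*

(iii) *$\mathcal W$ suffices for (P3) if and only if it contains $-+-+$ or a shorter word.*

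*If $X=\ell^2$, then $\mathcal W$ suffices for any one of the three problems if and only if it contains $+-$.*

**Proof.** By [4], (VIP) is solvable for a hemicontinuous quasi-monotone map on a weakly compact convex set. Under (1.1), a solution is a zero. So $+-$ suffices in all cases. The other sufficiency statements follow from Theorems 2.4 and 2.6(a) and Remark 1.1.

For necessity, the maps in Theorems 3.1(a) and 3.3 avoid all words of length at least three. The map in Theorem 3.1(b) avoids all words of length at least four. The map in Theorem 3.2 avoids $+-+-$ and all words of length at least five. $\blacksquare$

**Remark 3.1.** By Theorem 3.1, statements (i) and (ii) also hold for each fixed $K$ that is not a polytope. We have not determined the optimal conditions for a fixed polytope. In particular, we do not know whether avoiding $+-+$ suffices for (P1) on polytopes of dimension at least three, as it does on polygons.
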